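\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\bX}{\mathbf{X}}

\title{Cram\'er--von Mises Tests Can Attain the Optimal Rate\\ for Conditional Moment Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the exact order of Cram\'er--von Mises (CvM) statistics for conditional moment inequalities that bind at finitely many points. It also gives a closed form critical value of this order that controls size in finite samples when the moment functions are bounded. \citet{A18} showed that CvM tests lose a polynomial factor in local power to Kolmogorov--Smirnov (KS) tests if the critical value is bounded away from zero. With the new critical value, the same statistics detect alternatives at the rate $n^{-\gamma/(2\gamma+d)}$, where $\gamma$ is the order of contact and $d$ is the number of covariates. For instrument based statistics, this needs no knowledge of $\gamma$ and holds under an explicit condition on $d$; the exact rate is also found when the condition fails. The rate $n^{-\gamma/(2\gamma+d)}$ is optimal among all tests, and it improves on the rate of variance weighted KS tests by a logarithmic factor.
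\end{abstract}

\section{Introduction}

This paper is about the power of integrated test statistics in the model
\[
E(m(W_i,\theta)|X_i)\ge 0\quad a.s.
\]
The observations $(X_i,W_i)$, $i=1,\ldots,n$, are iid, $X_i$ takes values in $\mathbb R^d$, and the known function $m$ has $d_Y$ components. Let $\Theta_0$ be the set of parameters that satisfy the inequalities. A confidence region is formed by testing $\theta\in\Theta_0$ for each $\theta$. Its accuracy is governed by the power of the test at points $\theta_0+r_na$, where $\theta_0$ is on the boundary of $\Theta_0$, the direction $a$ points out of $\Theta_0$, and $r_n\to0$.

A standard example is interval regression \citep{MT02}, where $m(W_i,\theta)=(W_i^H-(1,X_i')\theta,\ (1,X_i')\theta-W_i^L)'$. At a typical boundary point, the regression line touches the conditional mean of $W_i^H$ or $W_i^L$ at finitely many points $x_k$. Near such a point the conditional moment behaves like $\|x-x_k\|^\gamma$, with $\gamma=2$ for a smooth tangency.

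For this setting, \citet{A18} found the local power of three CvM tests. Each has a polynomially slower rate than its KS counterpart, and variance weights do better than bounded weights. These results assume that the critical value stays bounded away from zero (his Assumption 3.1), as a least favorable critical value does. The statistic itself, however, tends to zero at $\theta_0$. This leaves open whether the loss of power is due to the statistic or to the critical value, and whether it can be avoided without giving up uniform size control.

I answer both questions. First, I give a critical value that is valid in finite samples with no conditions on the shape of the conditional mean, along with power bounds that hold at every distribution (Theorem \ref{thm:finite}). Second, I find the exact order of the statistic at $\theta_0$, show that the critical value has the same order, and extend Armstrong's approximation of the statistic down to this order (Theorem \ref{thm:main}). This gives the exact rate of local power. For the $L_p$ statistic with bounded weights and a positive integrating density, the rate is $n^{-\gamma/(2\gamma+d)}$ if and only if
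\[
\gamma(pd+2)>d^2.
\]
When the inequality fails, the exponent in the rate is still more than twice Armstrong's, and the rate $n^{-\gamma/(2\gamma+d)}$ can be restored by raising $p$ or by giving less mass to small bandwidths. Third, I show that no valid test improves on $n^{-\gamma/(2\gamma+d)}$ (Theorem \ref{thm:bound}). Table \ref{tab} compares the rates in the leading case.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & CvM, \citet{A18} & KS, least favorable & CvM, this paper\\\hline
Instruments, bounded weights & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-2/5}$\\
Instruments, variance weights & $n^{-2/7}$ & $(n/\log n)^{-2/5}$ & $n^{-2/5}$\\
Kernel, best bandwidth & $n^{-1/3}$ & $(n/\log n)^{-2/5}$ & $n^{-2/5}$
\end{tabular}
\caption{Rates of local power for $d=1$, $\gamma=2$ and $p=2$}\label{tab}
\end{table}

Like Armstrong's main theorems, the local power results describe each distribution with a finite contact set. They are not uniform over a H\"older ball, and they do not overturn the minimax case for KS tests. Such a ball contains conditional means that vanish everywhere except on one small bump, and there the logarithmic factor cannot be avoided \citep{DS01,C18}.

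The rest of this section defines the tests and reviews earlier work. Section \ref{sec:int} explains the results informally. Section \ref{sec:ass} lists the assumptions, Section \ref{sec:res} states the results, and Section \ref{sec:con} concludes. The proofs are in the appendix.

\subsection{Definition of the Tests}

Write $E_n$ for the sample mean, $|t|_-=\max\{-t,0\}$ and $t_+=\max\{t,0\}$. The instruments are $g_{x,h}(y)=K((y-x)/h)$ for a nonnegative kernel $K$. Fix $1\le p<\infty$ and a measure $\mu$ on the instruments, and let
\[
S(j,g)=\sqrt n\,E_nm_j(W_i,\theta)g(X_i),\qquad
\|f\|_\mu=\Big[\sum_{j=1}^{d_Y}\int|f(j,g)|^p\,d\mu(g)\Big]^{1/p}.
\]
Given weights $\omega(j,g)\ge0$, the CvM statistic is
\[
T_n(\theta)=\big\|\,\omega\,|S|_-\big\|_\mu .
\]
The three statistics of \citet{A18}, scaled as in his tests, are the following.
\begin{itemize}
\item \emph{Instruments with bounded weights.} Here $\mu$ is a measure on $(x,h)$ and $\omega=1$.
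\item \emph{Instruments with variance weights.} Here $\omega=(\hat\sigma_j(g)\vee\sigma_n)^{-1}$, where $\hat\sigma_j(g)$ is the sample standard deviation of $m_j(W_i,\theta)g(X_i)$ and $\sigma_n>0$ is a truncation level.
\item \emph{Kernel estimates.} Here $h=h_n$, $\mu$ is Lebesgue measure in $x$ on a bounded set, and $\omega=h_n^{d/2}\tilde\omega_j(\theta,x)/E_ng(X_i)$ for a bounded function $\tilde\omega_j\ge0$.
\end{itemize}
A ratio with zero denominator is set to zero in these definitions and the next.

Let $\overline Y$ be a known bound on the $|m_j(W_i,\theta)|$, and let $\alpha\in(0,1)$ be the level. Define
\[
v(g)=\overline Y\,[E_ng(X_i)^2]^{1/2},\qquad Z(j,g)=\frac{S(j,g)}{v(g)},\qquad z=\max\{8\log(2/\alpha),\,4p\}^{1/2}.
\]
The proposed critical value and test are
\begin{equation}\label{eq:cv}
\hat c_n(\theta)=z\,\big\|\,\omega\,v\,e^{-Z_+/z}\big\|_\mu,\qquad \phi_n(\theta)=I\{T_n(\theta)>\hat c_n(\theta)\}.
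\end{equation}
Each instrument thus enters the critical value with a discount that is exponential in its estimated slack. No resampling is needed, and $z$ does not grow with $n$.

\subsection{Related Literature}

Apart from \citet{A18}, the closest paper is \citet{A15}. It derives the limit distribution of a KS statistic with bounded weights at a finite contact set. For $\gamma=2$, it obtains the rate $n^{-2/(4+d)}$ by estimating this distribution after a pretest, with size control that is pointwise and relies on smoothness conditions. The rescaling around contact points used below follows these two papers and goes back to \citet{KP90}. Tests that are uniformly valid and adapt to $\gamma$ are given by \citet{A14}, \citet{AC16} and \citet{C18}. They use variance weighted KS statistics and attain the rate $(n/\log n)^{-\gamma/(2\gamma+d)}$. \citet{CLR13} combine KS statistics based on kernel or series estimates with an estimated contact set.

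Moment selection for CvM statistics is developed by \citet{AS13} and \citet{LSW18}. Both papers put a floor under the critical value to obtain uniform validity. In the first, the floor is a positive constant; \citet{AC16} note that this costs power in the present setting. In the second, the floor for $T_n^p$ is of order $h_n^{d/2}$, whereas $T_n(\theta_0)^p=O_P(h_n^d)$ at the optimal bandwidth, as shown below. I am not aware of an earlier CvM test that attains the optimal rate at a finite contact set.

Discounting slack moments is the idea of generalized moment selection \citep{ASo10}. For a fixed number of inequalities, \citet{AB12} and \citet{RSW14} use selection thresholds that do not diverge. With many inequalities and a maximum statistic, the thresholds of \citet{CCK19} grow with the number of inequalities. My size argument replaces a union bound with an average of exponentials, a device familiar from average likelihood ratio tests \citep{CW13}.

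\section{Intuition for the Results}\label{sec:int}

This section is informal. Take $d=1$, $\gamma=2$, $p=2$, bounded weights and one contact point $x_0$. At $\theta_0$, the moment $S$ for the instrument $g_{x,h}$ has standard deviation of order $h^{1/2}$ and mean of order $\sqrt n\,h(|x-x_0|+h)^2$. It has an appreciable chance of being negative only if $|x-x_0|+h$ is at most of order $(nh)^{-1/4}$. The widest such instruments have $h$ and $|x-x_0|$ of order $n^{-1/5}$. They have measure of order $n^{-2/5}$, and $S$ is of order $n^{-1/10}$ on them. This suggests that $T_n(\theta_0)$ is of order $n^{-3/10}$.

Moving $\theta$ a distance $r$ out of the identified set adds a drift of order $\sqrt n\,r^2$. Comparing the drift with a constant gives Armstrong's rate $n^{-1/4}$. Comparing it with $n^{-3/10}$ gives $n^{-2/5}$.

In general, the nearly binding instruments with bandwidth $h$ have centers in a ball of radius $(nh^d)^{-1/(2\gamma)}$, which grows as $h$ falls. When $d$ is large, narrow instruments far from $x_0$ supply most of the noise. This is the source of the condition on the dimension.

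A feasible test must estimate the noise level. For a supremum, discarding a single binding instrument can matter, so selection rules usually guard against errors at all instruments at once. This leads to a threshold of order $\sqrt{\log n}$. For an integral, it is enough to treat most of the instruments correctly, where each is counted by its contribution to the noise. A constant threshold does this, and so no logarithm appears.

\section{Assumptions}\label{sec:ass}

The conditions in this section are used for local power. Size control needs only the bound on $m$. Let $\bar m_j(\theta,x)=E(m_j(W_i,\theta)|X_i=x)$.

\subsection{Conditions on the Data Generating Process}

\begin{assumption}\label{as:dgp}
There is a finite nonempty collection of points $x_k$, with disjoint closed balls $\mathcal B_k$ centered at them and nonempty sets $J(k)\subseteq\{1,\ldots,d_Y\}$, such that the following hold for $\theta$ in a neighborhood of $\theta_0$.
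\begin{itemize}
\item[i.)] For some $\eta>0$, $\bar m_j(\theta,x)\ge\eta$ unless $x\in\mathcal B_k$ and $j\in J(k)$ for some $k$.
\item[ii.)] For $j\in J(k)$, $\bar m_j(\theta_0,\cdot)$ is continuous on $\mathcal B_k$ and positive on $\mathcal B_k\setminus\{x_k\}$, and
\[
\bar m_j(\theta_0,x_k+y)=\|y\|^{\gamma(j,k)}\,[\psi_{jk}(y/\|y\|)+o(1)]\quad\text{as }y\to0,
\]
where $\gamma(j,k)>0$ and $\psi_{jk}$ lies between two positive constants.
\item[iii.)] On $\mathcal B_k$, the law of $X_i$ has a continuous density $f_X$, and $f_X(x_k)>0$.
\item[iv.)] The diagonal entries of $\Sigma_k(\theta,x)=\operatorname{var}((m_j(W_i,\theta))_{j\in J(k)}|X_i=x)$ are continuous and positive at $(\theta_0,x_k)$.
\item[v.)] For $x\in\mathcal B_k$, $\bar m_j$ has a derivative $\bar m_{\theta,j}(\theta,x)$ in $\theta$ that is jointly continuous.
\item[vi.)] $|m_j(W_i,\theta)|\le\overline Y$ almost surely for all $j$.
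\end{itemize}
\end{assumption}

Let $\gamma=\max_{j,k}\gamma(j,k)$, and call $(j,k)$ \emph{leading} if $j\in J(k)$ and $\gamma(j,k)=\gamma$. Call a direction $a$ \emph{outward} if $\bar m_{\theta,j}(\theta_0,x_k)a<0$ for some leading $(j,k)$.

\subsection{Conditions on the Test Statistics}

\begin{assumption}\label{as:K}
The kernel $K:\mathbb R^d\to[0,\overline K]$ vanishes outside the unit ball, and $\int K>0$. The $L_1$ covering numbers of $\{g_{x,h}\}$ are bounded by a polynomial in the inverse radius, uniformly over probability measures.
\end{assumption}

\begin{assumption}\label{as:mu}
For instrument based statistics, $\mu$ has bounded support and density $h^{\beta-1}f_\mu(x,h)$, where $\beta\ge1$ and $f_\mu$ is bounded. At each $(x_k,0)$, $f_\mu$ is continuous and positive. With variance weights, $\sigma_n\to0$ and $n\sigma_n^2/\log n\to\infty$.

For kernel statistics, $n^sh_n$ has a positive finite limit for some $0<s<1/d$. Each $\tilde\omega_j$ is continuous and positive at each $(\theta_0,x_k)$. The set of integration contains the $x_k$ in its interior. The law of $X_i$ has a bounded density, which is bounded away from zero within a fixed distance of this set.
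\end{assumption}

\begin{assumption}\label{as:supp}
For instrument based statistics, there is a $c>0$ such that $Eg_{x,h}(X_i)\ge ch^d$ for $\mu$-almost every $(x,h)$.
\end{assumption}

\subsection{Discussion and Interval Regression}

With $\beta=1$, Assumptions \ref{as:dgp}--\ref{as:mu} correspond to Assumptions 3.3--3.7 of \citet{A18} and the conditions on tuning sequences in his theorems. I add positivity of $f_X$, $f_\mu$ and $\tilde\omega_j$ at the contact points. A contact point where one of these vanishes contributes nothing to his limits for bounded weights or for kernel estimates. Values $\beta>1$ give less mass to small bandwidths.

Assumption \ref{as:supp} is the analogue for instruments of the boundary condition that he imposes on kernel statistics. It holds if the instruments are supported in a region where the density is bounded below. Theorem \ref{thm:main} also gives a result without it.

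For interval regression, Theorem 3.1 of \citet{A18} gives primitive conditions for Assumption \ref{as:dgp} with $\gamma=2$, apart from $f_X(x_k)>0$. The main ones are that the conditional means are twice continuously differentiable and that the tangencies are interior with definite Hessians. A direction is outward if it raises the regression line at a tangency with the upper conditional mean, or lowers it at a tangency with the lower one.

\section{Size and Local Power Results}\label{sec:res}

\subsection{Finite Sample Size and Power}

Let $\bX=(X_1,\ldots,X_n)$, $M=E(S|\bX)$ and $\zeta=E(Z|\bX)$. For weights that depend on the data only through $\bX$, define the drift and the noise level by
\[
D_n=\big\|\,\omega\,|M|_-\big\|_\mu,\qquad B_n=\big\|\,\omega\,v\,e^{-\zeta_+/z}\big\|_\mu .
\]
Put $q=z^2/4$ and $\alpha_0=e^{-z^2/8}+e^{-7z^2/32}$. Then $q\ge p$ and $\alpha_0<\alpha$.

\begin{theorem}\label{thm:finite}
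Fix $n$, $\theta$ and any distribution with $|m_j(W_i,\theta)|\le\overline Y$ for all $j$. Let $\mu$ be any finite measure on a jointly measurable family of instruments with values in $[0,\overline K]$.
\begin{itemize}
\item[i.)] Suppose that $\omega$ depends on the data only through $\bX$ and that $\|\omega v\|_\mu<\infty$, as is true for bounded weights and for kernel estimates. Then $\phi_n(\theta)=0$ when $B_n=0$, and otherwise
\[
1-2\Big(\frac{2zB_n}{D_n}\Big)^{q}\le P(\phi_n(\theta)=1|\bX)\le\alpha_0\Big(1+\frac{eD_n}{zB_n}\Big)^{q},
\]
with the lower bound omitted if $D_n=0$. In particular, $E\phi_n(\theta)\le\alpha$ if $\theta\in\Theta_0$.
\item[ii.)] For variance weights, $E\phi_n(\theta)\le\alpha$ if $\theta\in\Theta_0$ and $n\sigma_n^2\ge C_*$, where $C_*$ depends only on $\alpha$, $p$ and $\overline Y\,\overline K$.
\end{itemize}
\end{theorem}

Power is therefore governed by $D_n/B_n$ at every distribution. With bounded weights $B_n$ is bounded, so the test is consistent whenever $D_n\stackrel p\to\infty$. It thus keeps the $n^{-1/2}$ rate in cases where the inequalities are violated on a set of positive probability.

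The constant $z$ is conservative: it is about $5.4$ for $\alpha=.05$ and $p\le7$. In practice one can split the level between \eqref{eq:cv} and a conventional critical value and use the smaller of the two. Also, $\hat c_n$ is increasing in $\overline Y$. An estimated bound that is correct with probability approaching one therefore gives asymptotic size control.

\subsection{The Rate of Local Power}

Define
\[
\ell_n=n^{-1/(2\gamma+d)},\qquad R_n(h)=(nh^d)^{-1/(2\gamma)},
\]
so that $R_n(\ell_n)=\ell_n$. For instrument based statistics, let $\tau_n=1$ for bounded weights and $\tau_n=\sigma_n$ for variance weights. Put $w_n(h)=\min\{1,h^{d/2}/\tau_n\}$ and
\begin{equation}\label{eq:b}
b_n^p=\int_{n^{-1/d}}^{\ell_n}w_n(h)^pR_n(h)^d\,h^{\beta-1}\,dh,\qquad
\Delta_n(\rho)=\sqrt n\,w_n(\rho)\,\rho^{\gamma+d/2+(d+\beta)/p},
\end{equation}
and let $\rho_n$ solve $\Delta_n(\rho_n)=b_n$. For kernel statistics, put
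\[
b_n=R_n(h_n)^{d/p},\qquad \Delta_n(\rho)=(nh_n^d)^{1/2}\rho^{\gamma+d/p},\qquad \rho_n=R_n(h_n)\vee h_n .
\]
In all cases, let $r_n=\rho_n^\gamma$.

Let $\omega^\circ$ be the weights with $\hat\sigma_j(g)$ and $E_ng$ replaced by their population values. The population version of the statistic is $\overline T_n(\theta)=\|\omega^\circ|ES|_-\|_\mu$. I write $\asymp$ when the ratio of two quantities lies between positive constants, and $\asymp_P$ when the ratio and its inverse are both $O_P(1)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:dgp}--\ref{as:supp} hold and that $a$ is outward. Then the following hold for each of the three statistics.
\begin{itemize}
\item[i.)] Let $\theta_n=\theta_0+t_nr_na$, where $t_n\to\infty$ and $t_nr_n\to0$. Then
\[
\frac{T_n(\theta_n)}{\overline T_n(\theta_n)}\stackrel p\to1,\qquad \overline T_n(\theta_n)\asymp\Delta_n(t_n^{1/\gamma}\rho_n),\qquad E\phi_n(\theta_n)\to1 .
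\]
\item[ii.)] For all small enough $t>0$, $\limsup_nE\phi_n(\theta_0+tr_na)<\alpha$.
\item[iii.)] For instrument based statistics, and for kernel statistics with $s>1/(2\gamma+d)$,
\[
T_n(\theta_0)\asymp_Pb_n\qquad\text{and}\qquad \hat c_n(\theta_0)\asymp_Pb_n.
\]
Both are also $O_P(b_n)$ for kernel statistics with $s=1/(2\gamma+d)$.
\end{itemize}
Without Assumption \ref{as:supp}, part (i) holds if $\rho_n$ is defined with $b_n\vee(\sqrt n\tau_n)^{-1}$ in place of $b_n$. All three parts hold without it if $\sqrt n\tau_nb_n$ is bounded away from zero.
\end{theorem}

Theorems 4.1 and 4.3 of \citet{A18} approximate $T_n$ by $\overline T_n$ and evaluate the limit when $\overline T_n$ is of order one. For these statistics, part (i) extends the approximation to the whole range $\overline T_n/b_n\to\infty$. This is a polynomial extension, since $b_n^p\le\ell_n^\beta$. By part (iii), the order of $\hat c_n$ cannot be lowered: a test whose critical value is $o_P(b_n)$ rejects the true value $\theta_0$ with probability approaching one.

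\subsection{Instrument Based Statistics with Bounded Weights}

Let $\kappa=\gamma(pd+2\beta)-d^2$ and $Q=p(\gamma+d)+d+\beta$.

\begin{theorem}\label{thm:bdd}
For bounded weights, the sequences in Theorem \ref{thm:main} satisfy
\[
\begin{array}{lll}
b_n^p\asymp\ell_n^{pd/2+d+\beta}, & r_n\asymp n^{-\gamma/(2\gamma+d)} & \text{if }\kappa>0,\\[3pt]
b_n^p\asymp\ell_n^{pd/2+d+\beta}\log n,\quad & r_n\asymp n^{-\gamma/(2\gamma+d)}(\log n)^{\gamma/Q}\quad & \text{if }\kappa=0,\\[3pt]
b_n^p\asymp n^{-p/2-\beta/d}, & r_n\asymp n^{-\gamma(p+\beta/d)/Q} & \text{if }\kappa<0.
\end{array}
\]
Without Assumption \ref{as:supp}, part (i) of that theorem holds with $r_n\asymp\max\{n^{-\gamma/(2\gamma+d)},n^{-\gamma p/Q}\}$, and all of it holds if $p\gamma\ge d+\beta$.
\end{theorem}

For $\beta=1$, Armstrong's rate is $n^{-\gamma p/(2Q)}$. Even without Assumption \ref{as:supp}, the new test either attains $n^{-\gamma/(2\gamma+d)}$ or doubles his exponent. A single test with $\beta=1$ and $p=d+1$ attains $n^{-\gamma/(2\gamma+d)}$ for all $\gamma\ge1$. Under Assumption \ref{as:supp}, so does a test with any $p$ and $\beta\ge d^2/2$. With the common choice $p=2$ and $\beta=1$, and with $\gamma=2$, this rate is attained exactly when $d\le4$. For $\kappa\le0$, the theorem gives the exact rate of the test \eqref{eq:cv}. I do not rule out a better rate from another critical value of the same order.

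When $\kappa>0$, the statistic and the critical value have a joint limit. For leading $(j,k)$, let $\mathbb S_{jk}(x,h)$ be measurable, jointly Gaussian processes on $\mathbb R^d\times(0,\infty)$, independent across $k$, with
\begin{align*}
E\,\mathbb S_{jk}(x,h)&=f_X(x_k)\int\big[\|y\|^\gamma\psi_{jk}(y/\|y\|)+\bar m_{\theta,j}(\theta_0,x_k)a\big]g_{x,h}(y)\,dy,\\
\operatorname{cov}(\mathbb S_{jk}(x,h),\mathbb S_{j'k}(x',h'))&=f_X(x_k)\,\Sigma_{k,jj'}(\theta_0,x_k)\int g_{x,h}(y)g_{x',h'}(y)\,dy .
\end{align*}
Let $\bar v_k(h)=\overline Y[f_X(x_k)h^d\int K^2]^{1/2}$, and let
\[
\|f\|_*^p=\sum_{(j,k)\text{ leading}}f_\mu(x_k,0)\iint|f_{jk}(x,h)|^p\,h^{\beta-1}\,dx\,dh .
\]

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{as:dgp}--\ref{as:supp} hold, that $\kappa>0$, and that each $\Sigma_k$ is continuous at $(\theta_0,x_k)$. Let $\theta_n=\theta_0+n^{-\gamma/(2\gamma+d)}a$ for any vector $a$. Then, with bounded weights,
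\[
\ell_n^{-d/2-(d+\beta)/p}\,\big(T_n(\theta_n),\hat c_n(\theta_n)\big)\stackrel d\to(T_\infty,c_\infty)=\Big(\big\||\mathbb S|_-\big\|_*,\ z\big\|\bar v\,e^{-\mathbb S_+/(z\bar v)}\big\|_*\Big),
\]
and both limits are finite. All limit points of $E\phi_n(\theta_n)$ lie between $P(T_\infty>c_\infty)$ and $P(T_\infty\ge c_\infty)$.
\end{theorem}

With $a=0$, this is the CvM counterpart of the KS limit in \citet{A15}.

\subsection{Instrument Based Statistics with Variance Weights}

\begin{theorem}\label{thm:var}
For variance weights, $r_n\asymp n^{-\gamma/(2\gamma+d)}$ if $2\gamma\beta>d^2$. If instead $2\gamma\beta\le d^2$ and $\sigma_n^2=o(\ell_n^d)$, then $r_nn^{\gamma/(2\gamma+d)}\to\infty$. In all cases, the rate for bounded weights with the same $p$ and $\mu$ is at least as fast.
\end{theorem}

This reverses the ranking of the weights in \citet{A18}. Variance weights enlarge the drift, which helps when the critical value is of order one. They enlarge the noise from narrower instruments by at least as much, so the benefit disappears once the critical value tracks the noise. For $\gamma=p=2$, $\beta=1$ and $\sigma_n^2=o(\ell_n^d)$, bounded weights are strictly better when $d\in\{2,3,4\}$.

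\subsection{Statistics Based on Kernel Estimates}

For kernel statistics, Theorem \ref{thm:main} gives
\[
r_n=\max\{(nh_n^d)^{-1/2},\,h_n^\gamma\}
\]
for every $p$, $d$ and $\gamma$. The first term is $(nh_n^d)^{-1/[2(1+d/(p\gamma))]}$ in \citet{A18}, and it is $(nh_n^d/\log n)^{-1/2}$ for the kernel KS test in \citet{A14}. A bandwidth of order $\ell_n$ gives $n^{-\gamma/(2\gamma+d)}$ with no condition on the dimension, although this choice uses knowledge of $\gamma$.

\subsection{A Bound for All Tests}

\begin{theorem}\label{thm:bound}
Let $P$ satisfy Assumption \ref{as:dgp}, and suppose that each $\Sigma_k$ is continuous and nonsingular at $(\theta_0,x_k)$. There is a constant $C$ such that the following holds for all $n$ and all $\theta$ near $\theta_0$. If a test $\phi$ of $\theta\in\Theta_0$ has level $\alpha$ over the null distributions that are absolutely continuous with respect to $P$, then
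\[
E_P\phi\le\alpha+C\big(n\|\theta-\theta_0\|^{(2\gamma+d)/\gamma}\big)^{1/2}.
\]
\end{theorem}

At each such $P$, no uniformly valid test has nontrivial power at distance $o(n^{-\gamma/(2\gamma+d)})$ from $\theta_0$, even if it is designed with knowledge of $P$.

\section{Conclusion}\label{sec:con}

This paper finds the order of CvM statistics at a finite contact set and gives a finite sample critical value of that order. With this critical value and a suitable exponent or integrating measure, CvM tests attain the best possible rate of local power without knowledge of the order of contact. Their polynomial disadvantage at these distributions is thus a consequence of keeping the critical value away from zero, as is the advantage of variance weights.

\appendix

\section{Auxiliary Results}

\subsection{Known Inequalities}

Let $\xi=Z-\zeta$. Given $\bX$, the $m_j(W_i,\theta)$ are independent across $i$ and lie in $[-\overline Y,\overline Y]$. Hoeffding's lemma gives, for each $(j,g)$,
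\begin{equation}\label{eq:subg}
E(e^{\lambda\xi}|\bX)\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R .
\end{equation}

I also use two published results. The first is the convex concentration inequality of \citet{T96}. If $f$ is convex and $L$-Lipschitz and $Y$ has independent coordinates in $[-\overline Y,\overline Y]$, then
\begin{equation}\label{eq:tal}
P(|f(Y)-\operatorname{med}f(Y)|\ge t)\le4\exp\{-t^2/(16\overline Y^2L^2)\}.
\end{equation}

The second is Lemmas B.1 and B.2 in the supplement to \citet{A18}. Let $\mathcal F_n$ be uniformly bounded classes whose $L_1$ covering numbers have a common polynomial bound over all probability measures, and let $ns_n^2/\log n\to\infty$. With $\sigma(f)$ and $\hat\sigma(f)$ the population and sample standard deviations,
\begin{equation}\label{eq:unif}
\sup_{f\in\mathcal F_n}\frac{|(E_n-E)f|}{\sigma(f)\vee s_n}=O_P\Big(\sqrt{\frac{\log n}{n}}\Big),\qquad
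\sup_{f\in\mathcal F_n}\Big|\frac{\hat\sigma(f)\vee s_n}{\sigma(f)\vee s_n}-1\Big|\stackrel p\to0 .
\end{equation}

\subsection{Notation for the Local Analysis}

Assumptions \ref{as:dgp}--\ref{as:mu} are in force for the rest of this section. Fix $a$ and evaluate all quantities at $\theta_n=\theta_0+\rho^\gamma a$, where $\rho=\rho(n)\to0$ and $\liminf\rho/\rho_n>0$. Positive constants $c$ and $C$ may change from line to line. They do not depend on the sequence $\rho$. Inequalities hold for $n$ beyond a threshold that may depend on it.

Let $T_n^\circ$ and $c_n^\circ$ be the statistic and critical value computed with $\omega^\circ$. In the local analysis, $D_n$ and $B_n$ are also computed with $\omega^\circ$. Apply \eqref{eq:unif} with $s_n=\sigma_n$ for variance weights and with $s_n=h_n^{d/2}$ for kernel statistics. It shows that $\omega=\omega^\circ(1+o_P(1))$ uniformly in $(j,g)$. Hence
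\begin{equation}\label{eq:red}
T_n=T_n^\circ(1+o_P(1)),\qquad \hat c_n=c_n^\circ(1+o_P(1)).
\end{equation}

For instrument based statistics, let $\Gamma_n(\rho)=w_n(\rho)\rho^{(d+\beta)/p}$. For kernel statistics, let $\Gamma_n(\rho)=\rho^{d/p}$ and $w_n\equiv1$. In the two cases respectively,
\begin{equation}\label{eq:ratio}
\Delta_n(\rho)/\Gamma_n(\rho)=(\rho/\ell_n)^{\gamma+d/2}\qquad\text{and}\qquad\Delta_n(\rho)/\Gamma_n(\rho)=(\rho/R_n(h_n))^\gamma .
\end{equation}
Restricting the integral in \eqref{eq:b} to $[\ell_n/2,\ell_n]$ and to $[n^{-1/d},2n^{-1/d}]$ gives, for instrument based statistics,
\begin{equation}\label{eq:ends}
b_n\ge c\,\Gamma_n(\ell_n),\qquad b_n^p\ge c\,(\sqrt n\tau_n)^{-p}n^{-\beta/d}.
\end{equation}
Since $\Delta_n(\ell_n)=\Gamma_n(\ell_n)$ and $\Delta_n(\rho)/\rho^\gamma$ is increasing, $\rho_n\ge c\ell_n$. This bound also holds for kernel statistics, because $R_n$ is decreasing. In particular, $n\rho^d$ grows at least as fast as a power of $n$.

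Parts (ii) and (v) of Assumption \ref{as:dgp} and the mean value theorem give
\begin{equation}\label{eq:low}
\bar m_j(\theta_n,y)\ge c\|y-x_k\|^\gamma-C\rho^\gamma\qquad(j\in J(k),\ y\in\mathcal B_k).
\end{equation}
Choose $\delta\in(0,1)$ so small that the ball of radius $\delta$ about each $x_k$ lies in $\mathcal B_k$. Take it also so small that $f_X$, the diagonal of $\Sigma_k$, $\tilde\omega_j$ and $f_\mu$ (for $h\le\delta$) lie between positive constants on this ball, for $\theta$ near $\theta_0$. If $a$ is outward, take it so small that, for some leading $(j,k)$,
\begin{equation}\label{eq:up}
\bar m_j(\theta_n,y)\le C\|y-x_k\|^\gamma-c\rho^\gamma\qquad(\|y-x_k\|\le\delta).
\end{equation}

For $g=g_{x,h}$, let $\rad_k(g)=\|x-x_k\|+h$, so that $g$ vanishes outside the ball of this radius about $x_k$. Call the pair $(j,g)$ \emph{local} if $j\in J(k)$ and $\rad_k(g)\le\delta$ for some $k$, and \emph{remote} otherwise. Call a local pair \emph{near} if $\rad_k(g)\le C_0\rho$, with $C_0$ as in the next lemma. For local pairs, $Eg\asymp Eg^2\asymp\operatorname{var}(m_jg)\asymp h^d$, so that
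\begin{equation}\label{eq:wt}
\omega^\circ h^{d/2}\asymp w_n(h).
\end{equation}

\subsection{Bounds on Drift and Noise}

\begin{lemma}\label{lem:geo}
For $C_0$ large enough, the following hold on the support of $\mu$.
\begin{itemize}
\item[a.)] $ES\ge c\sqrt n\,h^d\rad_k(g)^\gamma$ for local pairs that are not near.
\item[b.)] $ES\ge c\sqrt n\,Eg$ for remote pairs.
\item[c.)] $P(M<0)\le\exp(-cn\rho^d)$ for all pairs that are not near.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first a local pair that is not near. The function $(x',h)\mapsto\int\|x'+hu\|^\gamma K(u)\,du$ is continuous, homogeneous of degree $\gamma$, and positive away from the origin. It is therefore at least $c(\|x'\|+h)^\gamma$. By \eqref{eq:low}, $ES\ge\sqrt nh^d[c\rad_k(g)^\gamma-C\rho^\gamma]$, which gives (a).

Let $\mathcal V$ be the ball of radius $C_1\rho$ about $x_k$. For a suitable $C_1$, \eqref{eq:low} gives $\bar m_j\ge C\rho^\gamma(1-2I_{\mathcal V})$ on $\mathcal B_k$. If $g$ vanishes on $\mathcal V$, then $M\ge0$. Otherwise $h\ge(C_0-C_1)\rho/2$, so $EgI_{\mathcal V}\le Eg/4$ for $C_0$ large. The bounded variable $g(1-2I_{\mathcal V})$ then has mean at least $Eg/2$ and variance at most $\overline KEg$. By Bernstein's inequality, its sample mean is negative with probability at most $\exp(-cnEg)\le\exp(-cn\rho^d)$. This proves (c) for local pairs.

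Now consider a remote pair, and let $F$ be the support of the measure $K(u)\,du$. Suppose that $x+hF$ is at distance more than $\delta/4$ from every $x_k$ with $j\in J(k)$. Then $g(X_i)=0$ almost surely on the balls of radius $\delta/4$ about these points, and $\bar m_j\ge c$ outside them. So (b) holds and $M\ge0$ almost surely.

Otherwise, $x+hF$ is within $\delta/4$ of such an $x_k$. Since $\rad_k(g)>\delta$, this forces $h\ge3\delta/8$. The bandwidths are bounded above, so these two conditions confine $(x,h)$ to a compact set on which $\int_{\|y-x_k\|\le\delta}g_{x,h}(y)\,dy$ is continuous and positive. Hence $Eg\ge c$. For a fixed small $\varepsilon$, the balls of radius $\varepsilon$ about the contact points then account for at most half of $Eg$. Thus $E\bar m_jg\ge(c\varepsilon^\gamma-C\rho^\gamma)Eg$, which gives (b). Hoeffding's inequality gives $P(M<0)\le e^{-cn}$.
\end{proof}

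\begin{lemma}\label{lem:noise}
Under Assumption \ref{as:supp},
\[
E|T_n^\circ-\overline T_n|^p+E(c_n^\circ)^p\le C\,[b_n+\Gamma_n(\rho)]^p .
\]
Without it, the same holds with $b_n\vee(\sqrt n\tau_n)^{-1}$ in place of $b_n$.
\end{lemma}

\begin{proof}
Let
\[
\varsigma=(Eg\vee n^{-1})^{1/2},\qquad U=(ES)_+/\varsigma,\qquad G=1+(|S-ES|+v)/\varsigma .
\]
Both $(S-ES)/\varsigma$ and $(E_n-E)g/\varsigma^2$ are sums of independent centered terms that are bounded by a constant and have bounded total variance. Also $v^2\le CE_ng$. By Bernstein's inequality, every moment of $G$ and of $E_ng/\varsigma^2$ is bounded uniformly in $n$ and $(j,g)$.

Since $(ES)_+\le|S-ES|+vZ_+$, we have $1+U\le G(1+Z_+)$. Next, $\big||S|_--|ES|_-\big|$ is at most $|S-ES|$. It vanishes unless $|S-ES|\ge(ES)_+$, in which case $1+U\le G$. For any fixed $A>1$, it follows that
\[
ve^{-Z_+/z}+\big||S|_--|ES|_-\big|\le C\varsigma\,G^{A+1}(1+U)^{-A}.
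\]
By the triangle inequality and Fubini's theorem, it suffices to bound $\|\mathcal E\|_\mu^p$, where $\mathcal E=\omega^\circ\varsigma(1+U)^{-A}$ and $A$ is large. For instrument based statistics there are four groups of pairs.

\emph{Remote pairs.} Lemma \ref{lem:geo}(b) and $\omega^\circ\le1/\tau_n$ give
\[
\mathcal E\le C(\sqrt n\tau_n)^{-1}(1+nEg)^{-(A-1)/2}.
\]
These pairs always contribute at most $C(\sqrt n\tau_n)^{-p}$. Under Assumption \ref{as:supp}, they contribute at most
\[
C(\sqrt n\tau_n)^{-p}\int_0^\infty(1+nh^d)^{-p(A-1)/2}h^{\beta-1}\,dh\le C(\sqrt n\tau_n)^{-p}n^{-\beta/d}\le Cb_n^p,
\]
by \eqref{eq:ends}.

\emph{Local pairs with $h<n^{-1/d}$.} Here $\mathcal E\le C(\sqrt n\tau_n)^{-1}$ on a set of measure at most $Cn^{-\beta/d}$, which gives the same bound.

\emph{Near pairs with $h\ge n^{-1/d}$.} By \eqref{eq:wt}, $\mathcal E\le Cw_n(h)\le Cw_n(\rho)$ on a set of measure at most $C\rho^{d+\beta}$. The contribution is at most $C\Gamma_n(\rho)^p$.

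\emph{The remaining local pairs.} Lemma \ref{lem:geo}(a) gives $U\ge c[\rad_k(g)/R_n(h)]^\gamma$, so
\begin{equation}\label{eq:env}
\mathcal E\le Cw_n(h)\,[1+\rad_k(g)/R_n(h)]^{-\gamma A}.
\end{equation}
The integral of $\mathcal E^p$ over $x$ is therefore at most
\[
Cw_n(h)^pR_n(h)^d\,[1+h/R_n(h)]^{d-p\gamma A},\qquad\text{where }h/R_n(h)=(h/\ell_n)^{1+d/(2\gamma)} .
\]
The range $h\le\ell_n$ contributes at most $Cb_n^p$. For $A$ large, the range $h>\ell_n$ contributes at most $C\Gamma_n(\ell_n)^p\le Cb_n^p$.

For kernel statistics, $Eg\asymp h_n^d$ and $\omega^\circ\varsigma\le C$ for all pairs. Remote pairs contribute at most $C(nh_n^d)^{-pA/2}\le Cb_n^p$. Near pairs contribute at most $C\rho^d$. The other local pairs satisfy \eqref{eq:env} and contribute at most $CR_n(h_n)^d=Cb_n^p$.
\end{proof}

\begin{lemma}\label{lem:drift}
We have $\overline T_n^p\le ED_n^p\le C\Delta_n(\rho)^p$. If $a$ is outward and $\rho/\rho_n\to\infty$, then also $\overline T_n\ge c\Delta_n(\rho)$.
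\end{lemma}

\begin{proof}
The first inequality is Jensen's. For near pairs, \eqref{eq:low} gives $|M|_-\le C\sqrt n\rho^\gamma E_ng$. By the moment bound in the previous proof,
\[
E(\omega^\circ|M|_-)^p\le C(\sqrt n\,\rho^\gamma\omega^\circ\varsigma^2)^p .
\]
For instrument based statistics, $\omega^\circ\varsigma^2\le Cw_n(\rho)\rho^{d/2}$. This follows from \eqref{eq:wt} if $h\ge n^{-1/d}$, and from $\omega^\circ\varsigma^2\le C/(n\tau_n)=Cw_n(n^{-1/d})n^{-1/2}$ otherwise. For kernel statistics, $\omega^\circ\varsigma^2\le Ch_n^{d/2}$. The near pairs have measure at most $C\rho^{d+\beta}$ and $C\rho^d$ respectively, so they contribute at most $C\Delta_n(\rho)^p$. For the other pairs, use $\omega^\circ|M|\le Cn$ and Lemma \ref{lem:geo}(c). They contribute at most $Cn^p\exp(-cn\rho^d)=o(\Delta_n(\rho)^p)$.

For the lower bound, take $(j,k)$ from \eqref{eq:up}. For a small fixed $\varepsilon$, we have $ES\le-c\sqrt n\rho^\gamma h^d$ whenever $\rad_k(g)\le2\varepsilon\rho$. For instrument based statistics, integrate over $\|x-x_k\|\le\varepsilon\rho$ and $\varepsilon\rho/2\le h\le\varepsilon\rho$, using \eqref{eq:wt}. For kernel statistics, $h_n\le\varepsilon\rho$ eventually, and we integrate over $\|x-x_k\|\le\varepsilon\rho$.
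\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $a$ is outward or zero. For each $\varepsilon'>0$ there is a $c'>0$, not depending on the sequence $\rho$, such that
\[
\limsup_nP(B_n<c'b_n)\le\varepsilon',\qquad\limsup_nP(T_n^\circ<c'b_n)\le\varepsilon'.
\]
For kernel statistics, the first claim requires $h_n=O(\ell_n)$ and the second requires $h_n=o(\ell_n)$.
\end{lemma}

\begin{proof}
Fix a leading $(j,k)$ with $\bar m_j(\theta_n,y)\le C\|y-x_k\|^\gamma$ for $\|y-x_k\|\le\delta$. Consider only this $j$, and only instruments with $\rad_k(g)\le\delta$.

When $v>0$, $\xi$ has conditional mean zero and conditional variance at least $c$. By \eqref{eq:subg}, its conditional fourth moment is at most $C$. H\"older's inequality gives $E(|\xi|_-|\bX)=E(|\xi|\,|\bX)/2\ge c$. By the Paley--Zygmund inequality, there is a $c_1>0$ such that
\begin{equation}\label{eq:pz}
P(\xi\le-2c_1|\bX)\ge c_1\quad\text{whenever }v>0 .
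\end{equation}

Consider instrument based statistics. For $\varepsilon\le\delta/2$ and $L\ge1/\varepsilon$, let
\[
\mathcal A=\{g_{x,h}:\ Ln^{-1/d}\le h\le\ell_n/L,\ \|x-x_k\|\le\varepsilon R_n(h)\},
\]
and let $\pi$ be the measure $w_n(h)^p\,d\mu$ on $\mathcal A$. On this set, $\ell_n\le R_n(h)\le1$ and $\rad_k(g)\le2\varepsilon R_n(h)\le\delta$. The integrand in \eqref{eq:b} changes by a bounded factor when $h$ does, and $\ell_nn^{1/d}\to\infty$. Hence $\pi(\mathcal A)\ge c(\varepsilon,L)b_n^p$.

Let $\mathcal A'$ be the set of $g\in\mathcal A$ with $E_ng\le2Eg$ and $E_ng^2\ge Eg^2/2$. By Chebyshev's inequality, each $g\in\mathcal A$ is outside $\mathcal A'$ with probability at most $C/(nh^d)\le CL^{-d}$. By Markov's inequality, the event
\[
\Omega_n=\{\pi(\mathcal A')\ge\pi(\mathcal A)/2\},
\]
which depends only on $\bX$, has probability at least $1-CL^{-d}$. On $\mathcal A'$ we have $\omega^\circ v\ge cw_n(h)$ and
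\[
\zeta\le C[\varepsilon R_n(h)]^\gamma(nh^d)^{1/2}=C\varepsilon^\gamma .
\]
Fix $\varepsilon$ so that the right side is at most $c_1$. Then $B_n^p\ge c\,\pi(\mathcal A')$, and the first claim follows by taking $L$ large.

For the second claim, let $H=\pi\{g\in\mathcal A':\xi\le-2c_1\}$. Then $(T_n^\circ)^p\ge cH$, and $E(H|\bX)\ge c_1\pi(\mathcal A')$ by \eqref{eq:pz}. Two instruments in $\mathcal A$ whose centers are more than $2\ell_n/L$ apart use disjoint sets of observations, so their values of $\xi$ are independent given $\bX$. Under $\pi$ and given the bandwidth, the center has a density comparable to the uniform density on a ball of radius at least $\varepsilon\ell_n$. Therefore
\[
\operatorname{var}(H|\bX)\le(\pi\otimes\pi)\{\|x-x'\|\le2\ell_n/L\}\le C(\varepsilon L)^{-d}\pi(\mathcal A)^2 .
\]
On $\Omega_n$, Chebyshev's inequality gives $P(H<c_1\pi(\mathcal A)/4\,|\bX)\le C(\varepsilon L)^{-d}$. Taking $L$ large proves the claim.

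For kernel statistics, take $\mathcal A=\{g_{x,h_n}:\|x-x_k\|\le\varepsilon R_n(h_n)\}$ and $\pi=\mu$, so that $\pi(\mathcal A)\asymp\varepsilon^db_n^p$. If $h_n=o(\ell_n)$, then eventually $Ln^{-1/d}\le h_n\le\ell_n/L$, and the argument is unchanged. If only $h_n=O(\ell_n)$, then $\rad_k(g)\le CR_n(h_n)\to0$ on $\mathcal A$. Hence $\zeta\le C$ on $\mathcal A'$, which suffices for the first claim.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
All expectations in this proof are conditional on $\bX$.

\emph{Part (i).} For kernel estimates, $\|\omega v\|_\mu$ is finite because $(E_ng^2)^{1/2}\le\sqrt nE_ng$. If $B_n=0$, then $\omega v=0$ almost everywhere and $T_n=0$. Otherwise, let $\nu$ be the probability measure on pairs $(j,g)$ with density $(\omega ve^{-\zeta_+/z}/B_n)^p$ with respect to counting measure times $\mu$. It depends only on $\bX$. With $\|\cdot\|_\nu$ the norm of $L_p(\nu)$, put
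\[
V_1=\|e^{-\xi/z}\|_\nu,\qquad V_2=\|e^{\xi_+/z}\|_\nu,\qquad V_3=\|e^{|\xi|/z}\|_\nu .
\]

For every real $y$, $|y|_-\le(z/e)e^{-y/z}$. Since $|Z|_-\le|\zeta|_-+|\zeta_++\xi|_-$,
\[
T_n\le D_n+(z/e)B_nV_1 .
\]
Since $Z_+\le\zeta_++\xi_+$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:clow}
\hat c_n\ge zB_n\|e^{-\xi_+/z}\|_\nu\ge zB_n/V_2 .
\end{equation}
Thus $T_n/\hat c_n\le V_2D_n/(zB_n)+V_1V_2/e$.

Let $\lambda=q/z=z/4$, and let $\xi'$ denote the value of $\xi$ at a second pair. Jensen's inequality applies because $q\ge p$. Together with $e^{\lambda\xi'_+}\le1+e^{\lambda\xi'}$, the Cauchy--Schwarz inequality and \eqref{eq:subg}, it gives
\[
E(V_1V_2)^q\le\iint Ee^{\lambda(\xi'_+-\xi)}\,d\nu\,d\nu\le e^{\lambda^2/2}+e^{2\lambda^2}=e^q\alpha_0 .
\]
In the same way, $EV_2^q\le1+e^{\lambda^2/2}\le e^q\alpha_0$. By Minkowski's inequality,
\begin{equation}\label{eq:mom}
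E(T_n/\hat c_n)^q\le\alpha_0\Big(1+\frac{eD_n}{zB_n}\Big)^q .
\end{equation}
Markov's inequality gives the upper bound. If $\theta\in\Theta_0$, then $M\ge0$ and $D_n=0$, which gives the level.

For the lower bound, note that
\[
\big||Z|_--|\zeta|_-\big|\le(|\xi|-\zeta_+)_+\le(z/e)e^{(|\xi|-\zeta_+)/z},\qquad Z_+\ge\zeta_+-|\xi| .
\]
Hence $T_n\ge D_n-(z/e)B_nV_3$ and $\hat c_n\le zB_nV_3$. Acceptance therefore implies $D_n\le(1+1/e)zB_nV_3$. As before, $EV_3^q\le2e^{\lambda^2/2}=2e^{q/8}$. The bound follows from Markov's inequality, since $(1+1/e)e^{1/8}<2$.

\emph{Part (ii).} Let $\bar\sigma_j(g)$ be the smallest conditional median of $\hat\sigma_j(g)$. Put $\bar\omega=(\bar\sigma_j(g)\vee\sigma_n)^{-1}$ and $\chi=|\hat\sigma_j(g)-\bar\sigma_j(g)|/\sigma_n$. Then $e^{-\chi}\le\omega/\bar\omega\le e^\chi$. As a function of $(m_j(W_i,\theta))_{i\le n}$, $\hat\sigma_j(g)$ is a seminorm with Lipschitz constant at most $\overline K/\sqrt n$. By \eqref{eq:tal},
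\[
P(\chi\ge t)\le4\exp\{-n\sigma_n^2t^2/(16\overline Y^2\overline K^2)\}.
\]
Define $B_n$ and $\nu$ with $\bar\omega$, and assume as before that $B_n>0$. Under the null, the steps above give $T_n\le(z/e)B_n\|e^{\chi-\xi/z}\|_\nu$ and $\hat c_n\ge zB_n/\|e^{\chi+\xi_+/z}\|_\nu$. Hence
\[
E(T_n/\hat c_n)^q\le e^{-q}\iint E\big[e^{\lambda(\xi'_+-\xi)}e^{q(\chi+\chi')}\big]\,d\nu\,d\nu\le\alpha_0+C\sup\big[E(e^{q(\chi+\chi')}-1)^2\big]^{1/2},
\]
where the supremum is over both pairs and $C$ depends only on $z$. By the tail bound, the last term is at most a function of $z$ and $n\sigma_n^2/(\overline Y\,\overline K)^2$ that tends to zero as the second argument grows. Since $\alpha_0<\alpha$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part (i).} Take $\rho=t_n^{1/\gamma}\rho_n$. Since $\Delta_n(\rho)/\rho^\gamma$ is increasing, $\Delta_n(\rho)\ge t_n\Delta_n(\rho_n)\ge t_nb_n$. By \eqref{eq:ratio}, also $\Delta_n(\rho)\ge ct_n\Gamma_n(\rho)$. Lemma \ref{lem:drift} gives $\overline T_n\asymp\Delta_n(\rho)$. Lemma \ref{lem:noise} then shows that $T_n^\circ-\overline T_n$ and $c_n^\circ$ are both $O_P(\overline T_n/t_n)$. The claims follow from \eqref{eq:red}.

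\emph{Part (ii).} Take $\rho=t^{1/\gamma}\rho_n$ with $t\le1$. Leave aside for now kernel statistics with $s<1/(2\gamma+d)$. In all other cases $\Delta_n(\rho_n)\asymp b_n$, so $\Delta_n(\rho)\le Ctb_n$. By Lemmas \ref{lem:drift} and \ref{lem:lower}, for every $\varepsilon>0$,
\[
\lim_{t\downarrow0}\,\limsup_nP(D_n\ge\varepsilon B_n)=0 .
\]
Apply \eqref{eq:mom} to the weights $\omega^\circ$ and use \eqref{eq:red}. For $\varepsilon<1$, this gives
\[
\limsup_nE\phi_n(\theta_n)\le\alpha_0\Big(\frac{1+e\varepsilon/z}{1-\varepsilon}\Big)^q+\limsup_nP(D_n\ge\varepsilon B_n).
\]
The right side is below $\alpha$ if $\varepsilon$ and then $t$ are small enough.

In the remaining case, $\rho_n=h_n$ eventually, and there are no near pairs once $C_0t^{1/\gamma}<1$. By Lemma \ref{lem:geo}, $ES\ge c\sqrt nh_n^{d+\gamma}$ for all pairs. By \eqref{eq:unif}, $\sup|S-ES|=O_P((h_n^d\log n)^{1/2})$, which is of smaller order. Hence $T_n=0$ with probability approaching one.

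\emph{Part (iii).} Take $a=0$ and $\rho=\rho_n$. Then $\overline T_n=0$, and $\Gamma_n(\rho_n)\le C\Delta_n(\rho_n)\le Cb_n$ by \eqref{eq:ratio}. The upper bounds follow from Lemma \ref{lem:noise} and \eqref{eq:red}. The lower bounds follow from Lemma \ref{lem:lower}, together with \eqref{eq:clow} and $EV_2^q\le C$.

Assumption \ref{as:supp} entered only through Lemma \ref{lem:noise}, so the second statement of that lemma gives the final claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bdd}]
Here $w_n(h)=h^{d/2}$ for $h\le1$. Thus
\[
b_n^p=n^{-d/(2\gamma)}\int_{n^{-1/d}}^{\ell_n}h^{\kappa/(2\gamma)}\,\frac{dh}h,\qquad\Delta_n(\rho)^p=n^{p/2}\rho^Q,\qquad r_n=(n^{-p/2}b_n^p)^{\gamma/Q}.
\]
The function $n^{-d/(2\gamma)}h^{\kappa/(2\gamma)}$ equals $\ell_n^{pd/2+d+\beta}$ at the upper endpoint and $n^{-p/2-\beta/d}$ at the lower one. This gives the three cases. Next, $b_n^p\vee n^{-p/2}\asymp\ell_n^{pd/2+d+\beta}\vee n^{-p/2}$ in each case, which gives the rate without Assumption \ref{as:supp}. Finally, $n^{-p/2}=\ell_n^{pd/2+p\gamma}$, so $\sqrt nb_n$ is bounded away from zero if $p\gamma\ge d+\beta$.
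\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Take $\rho=\ell_n$, which is allowed because $\rho_n\asymp\ell_n$. For local pairs, write $(x,h)=(x_k+\ell_nx',\ell_nh')$, and let $\mathcal K_L=\{\|x'\|\le L,\ 1/L\le h'\le L\}$. Divide $T_n^p$ and $\hat c_n^p$ by $\ell_n^{pd/2+d+\beta}$.

By the proof of Lemma \ref{lem:noise}, remote pairs and pairs with $h<n^{-1/d}$ have expected contribution $O(n^{-p/2-\beta/d})$ before this division. This is negligible because $\kappa>0$. The bound \eqref{eq:env} extends to near pairs with $h\ge n^{-1/d}$, since $\rad_k(g)/R_n(h)$ is bounded on them. Also, $|ES|_-$ is at most $Ch^{d/2}$ on near pairs and is zero on all others. The expected normalized contribution of all pairs other than the local pairs in $\mathcal K_L$ is thus at most
\[
o(1)+C\iint_{\mathcal K_L^c}h'^{\,pd/2+\beta-1}\big[1+h'^{\,d/(2\gamma)}(\|x'\|+h')\big]^{-p\gamma A}\,dx'\,dh' .
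\]
For $\kappa>0$ and $A$ large, the integrand is integrable over $\mathbb R^d\times(0,\infty)$. The second term therefore tends to zero as $L\to\infty$.

Now fix finitely many points of $\mathcal K_L$. At each of them, $\ell_n^{-d/2}v\stackrel p\to\bar v_k(h')$. The variables $\ell_n^{-d/2}(S-ES)$ are sums of independent terms bounded by $C(n\ell_n^d)^{-1/2}$. For leading $(j,k)$, their covariances converge to those of $\mathbb S$, so the Lindeberg theorem gives joint asymptotic normality. Since $n\ell_n^{2\gamma+d}=1$, parts (ii), (iii) and (v) of Assumption \ref{as:dgp} give $\ell_n^{-d/2}ES\to E\,\mathbb S_{jk}(x',h')$ for leading $(j,k)$. For the other $j\in J(k)$, this mean tends to $+\infty$ while the variance stays bounded, so both integrands tend to zero in probability. The finite dimensional distributions of the two normalized integrands therefore converge jointly to those of their limits.

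On $\mathcal K_L$, these integrands have uniformly bounded second moments. Draw $N$ points independently of each other and of the data from the density proportional to $h'^{\,\beta-1}$ on $\mathcal K_L$. Replacing each integral by its Monte Carlo estimate has mean squared error at most $C(L)/N$, uniformly in $n$ and in the limit. For fixed $N$, the estimates converge jointly in distribution. Hence so do the integrals over $\mathcal K_L$.

As $L\to\infty$, the limits of these integrals increase to $T_\infty^p$ and $c_\infty^p$. Both have finite mean, by Fatou's lemma and Lemmas \ref{lem:noise} and \ref{lem:drift}. Together with the tail bound above, this proves the convergence. The statement about power follows from the portmanteau theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Substituting $h=\ell_ny$ in \eqref{eq:b} gives
\[
\Big(\frac{b_n}{\Delta_n(\ell_n)}\Big)^p=\int_{n^{-1/d}/\ell_n}^1\Big(\frac{w_n(\ell_ny)}{w_n(\ell_n)}\Big)^py^{\beta-d^2/(2\gamma)-1}\,dy .
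\]
If $2\gamma\beta>d^2$, this is bounded, and $\rho_n\asymp\ell_n$. If $2\gamma\beta\le d^2$ and $\sigma_n^2=o(\ell_n^d)$, the ratio of weights equals one for $y\ge\sigma_n^{2/d}/\ell_n\to0$, so the integral diverges. Then $\rho_n/\ell_n\to\infty$, because $\Delta_n(L\ell_n)/\Delta_n(\ell_n)$ is bounded for each fixed $L$.

For the last claim, note that $w_n(h)/w_n(\rho)\ge(h/\rho)^{d/2}$ for $h\le\rho\le1$, with equality for bounded weights. For $\ell_n\le\rho\le1$, the ratio $b_n/\Delta_n(\rho)$ is therefore no larger with bounded weights than with variance weights. Take $\rho$ to be the larger of $\ell_n$ and the value of $\rho_n$ for variance weights, and recall that this value is at least $c\ell_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Let $r=\|\theta-\theta_0\|$. As in \eqref{eq:low}, there is a constant $C_2$ such that $\bar m_j(\theta,y)\ge-C_2r$ everywhere. Moreover, $\bar m_j(\theta,y)\ge0$ unless $j\in J(k)$ and $y$ lies in the ball $\mathcal V_k$ of radius $Cr^{1/\gamma}$ about some $x_k$. Let $\epsilon_k=(m_j(W,\theta)-\bar m_j(\theta,X))_{j\in J(k)}$, let $\mathbf 1$ be a vector of ones, and define
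\[
\frac{dP'}{dP}=1+C_2r\sum_kI\{X\in\mathcal V_k\}\,\mathbf 1'\Sigma_k(\theta,X)^{-1}\epsilon_k .
\]
For small $r$, this is positive and has conditional mean one given $X$. So $P'$ is a distribution with the same marginal for $X$.

On $\mathcal V_k$, the change from $P$ to $P'$ raises the conditional mean of each $m_j$ with $j\in J(k)$ by exactly $C_2r$. The other conditional means are at least $\eta$ there and change by $O(r)$. Outside the balls nothing changes. Hence $\theta$ is in the identified set of $P'$ for small $r$, and $E_{P'}\phi\le\alpha$.

The Kullback--Leibler divergence of $P'$ from $P$ is at most $E_P(dP'/dP-1)^2\le Cr^{2+d/\gamma}$. Pinsker's inequality for the $n$-fold products gives the result.
\end{proof}

\end{document}
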